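\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Query-Optimal Cryptanalytic Extraction of a Full Transformer Block under Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cryptanalytic extraction computes the weights of a neural network from its answers to chosen inputs. Zheng, Chen and Dong recently extracted a complete pre-RMSNorm residual Transformer block from last-token outputs. For token dimension $d$, $H$ heads and a feed-forward network (FFN) of width $m$, their attack schedules $O(m+Hd+d^2/H)$ queries. This bound is never below $d^{3/2}$, and the attack depends on non-convex fits whose success is checked by experiment.

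We prove that a SwiGLU block with Gaussian-perturbed weights and $m\le d^2$ can be extracted in polynomial time from $O(m+d)$ queries, and that this is optimal. More precisely, for sequences of at most $\ell\ge2$ tokens the query complexity is $\Theta(m+d+d^2/(H\ell))$. The lower bound holds for exact outputs. The attack tolerates adversarial output errors and, for $m=O(d)$, loses only logarithmically many bits of precision. For biased ReLU blocks we obtain the same bounds up to two logarithmic factors when the activation hyperplanes lie within a bounded distance of the origin.

\medskip\noindent\textbf{Keywords:} Model extraction, Transformer, Query complexity, SwiGLU, Smoothed analysis
\end{abstract}

\section{Introduction}

A cryptanalytic extraction attack treats the weights of a neural network as a secret key. Early attacks of this kind read the weights off the breakpoints of ReLU networks~\cite{MSDH,CJM}. Several recent papers show that Transformers~\cite{Vas} can be extracted too. We determine how many queries this takes for one complete block.

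\paragraph{Previous work.}
For isolated attention with scalar output, Bhattamishra et al.~\cite{BSHK} learn one head from $O(d^2)$ queries, with savings at low rank, and Kim and Kim~\cite{KK} learn $H$ heads from $O(Hd^2)$ queries; see also~\cite{Wang,ZZYH}. Shi and Fu~\cite{SF} recover an isolated SwiGLU network by a numerical search for rank-one matrices in a span of Hessians.

The closest work is that of Zheng, Chen and Dong~\cite{ZCD}. They extract a block with both normalizations and both residual connections from bounded queries and last-token outputs, in formats down to BF16. Their attack uses $O(m+Hd+d^2/H)$ scheduled queries, plus any needed for path continuation. They prove identities and local convergence for individual steps. The FFN is found by training a wider network, and end-to-end success is established experimentally.

Other attacks reach deeper models. Lin et al.~\cite{Lin1} decouple layers by scaling the input, using rotary encodings and outputs at all positions. A sequel~\cite{Lin2} lowers the query count, but replaces several polynomial-time steps by nonlinear searches. There are also attacks on pretrained models~\cite{TW,SCWW,ZTCD} and through discrete tokens~\cite{Tok}. To our knowledge, none of these works proves a query bound linear in the width, or a matching lower bound, even for one block.

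\paragraph{Our setting and challenges.}
We keep the architecture and the oracle of~\cite{ZCD}. The weights are arbitrary bounded numbers perturbed by Gaussian noise, as in smoothed analysis~\cite{ST}. This covers the distribution used in the experiments of~\cite{ZCD}.

A block has $\Theta(d^2+md)$ weights and an answer has $d$ coordinates. An attack with $O(m+d)$ queries must therefore make use of a constant fraction of all the numbers it receives. For $m=O(d)$, it can afford a bounded number of Jacobians. It cannot afford a Hessian, or a Jacobian for every head.

The second difficulty is precision. Every matrix that we invert needs a bound on its condition number. Moreover, finite differences have a truncation error, so using them directly would turn an output error $\eta$ into a parameter error of order $\eta^{c}$ with $c<1$.

\begin{table}[t]
\centering\small
\caption{Query bounds. The ReLU row assumes constant visibility (Section~\ref{sec:threat}), and $\widetilde O$ hides two logarithmic factors.}
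\label{tab:summary}
\begin{tabular}{@{}lllll@{}}
\toprule
Target & Output & Queries & Evidence & Reference\\
\midrule
Multi-head attention & scalar & $O(Hd^2)$ & proof & \cite{KK}\\
Block, either FFN & vector & $O(m+Hd+d^2/H)$ & experiments & \cite{ZCD}\\
\midrule
Block, SwiGLU & vector & $O(m+d+d^2/(H\ell))$ & proof & Theorem~\ref{thm:upper}\\
Block, ReLU & vector & $\widetilde O(m+d)+O(d^2/(H\ell))$ & proof & Theorem~\ref{thm:upper}\\
Block, either FFN & vector & $\Omega(m+d+d^2/(H\ell))$ & proof & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our approach and contributions.}
As in~\cite{ZCD}, we recover the sum of the value matrices, then the FFN, then the heads. Table~\ref{tab:summary} summarizes the results.
\begin{itemize}
\item \textbf{SwiGLU from $O(m+d)$ fixed queries.} The Taylor coefficients of the FFN Jacobian along one line form the impulse response of a linear system with one $2\times2$ Jordan block per neuron. The realization method of Ho and Kalman~\cite{HK} then recovers all neurons from $O(1+m/d)$ coefficients, also when $m>d$.
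\item \textbf{Attention from $O(d)$ queries.} Five Jacobians determine all value matrices, whatever the number of heads. A query whose length exceeds the head width then reveals $d$ entries of the score matrices at once.
\item \textbf{An end-to-end guarantee under finite precision.} The attack runs in polynomial time, and its error is linear in the output error. The number of queries does not depend on the desired accuracy.
\item \textbf{A matching lower bound.} For SwiGLU it is tight at every sequence length. In particular, the term $d^2/H$ of~\cite{ZCD} is necessary for sequences of bounded length and disappears for long ones. The term $Hd$ can always be replaced by $d$.
\end{itemize}
We report no experiments. The exponents in our precision bounds are large, so the theorems say nothing about FP16 or BF16, where the attack of~\cite{ZCD} has been shown to work.

\paragraph{Organization.}
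Section~\ref{sec:prelim} contains the model, the two theorems and three lemmas. Sections~\ref{sec:relu} and~\ref{sec:swiglu} treat the two FFN families, and Section~\ref{sec:att} recovers the heads and completes the attack. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} lists open questions. The lemmas are proved in Appendix~\ref{app:tools}.

\section{Preliminaries}\label{sec:prelim}

Vectors are rows, $e_i$ is the $i$-th standard basis vector, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The pseudoinverse of $X$ is $X^\dagger$. Jacobians act on the right: $f(w+\Delta)=f(w)+\Delta\,Df(w)+o(\|\Delta\|)$. We assume $d=Hr\ge2$ and $1\le m\le d^2$.

\subsection{The Block and Its Effective Parameters}

For $j=1,2$ let
\[
\cN_j(x)=\frac{x}{\sqrt{\epsilon_j+\|x\|^2/d}},\qquad
\cN_j^{-1}(u)=\frac{\sqrt{\epsilon_j}\,u}{\sqrt{1-\|u\|^2/d}}\quad(\|u\|<\sqrt d).
\]
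We absorb the RMSNorm gains and the attention factor $1/\sqrt r$ into the adjacent weights. Head $h$ has matrices $Q_h,K_h,V_h\in\R^{d\times r}$ and $O_h\in\R^{r\times d}$. Put
\[
S_h=Q_hK_h^\top,\qquad C_h=V_hO_h,\qquad M=\sum_hC_h=VO,
\]
where $V=[V_1,\dots,V_H]$ and $O$ stacks the $O_h$. For an input $X=[x_1,\dots,x_k]$, let $U$ have rows $u_i=\cN_1(x_i)$. The last-token output is
\begin{equation}\label{eq:block}
\begin{gathered}
\cF(X)=\Psi\bigl(x_k+\cA(U)\bigr),\qquad \Psi(z)=z+\cG(\cN_2(z)),\\
\cA(U)=\sum_h\operatorname{softmax}(u_kS_hU^\top)\,UC_h .
\end{gathered}
\end{equation}
The FFN is one of
\[
\cG(w)=b_0+\sum_{j=1}^m\operatorname{ReLU}(wg_j^\top+b_j)\,a_j,
\qquad
\cG(w)=\sum_{j=1}^m\operatorname{SiLU}(wg_j^\top)(wp_j^\top)\,a_j,
\]
with $g_j,p_j,a_j,b_0\in\R^d$, $b_j\in\R$ for $j\ge1$, and $\operatorname{SiLU}(s)=s/(1+e^{-s})$.

The \emph{effective parameters} are those of~\cite{ZCD}. For attention they are the pairs $(S_h,C_h)$. For SwiGLU they are the pairs $(g_j,P_j)$ with $P_j=p_j^\top a_j$. For ReLU they are $b_0$ and the triples
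\[
(\bar g_j,\bar b_j,\bar a_j)=\bigl(g_j/\|g_j\|,\ b_j/\|g_j\|,\ \|g_j\|a_j\bigr).
\]
The \emph{error} of an estimate is the largest error in any of these, after the best permutation of heads and of neurons.

Both branches start from a query used in~\cite{ZCD}. A zero last token makes attention uniform, so
\begin{equation}\label{eq:pad}
\cF\bigl([\cN_1^{-1}(2u),0]\bigr)=\Psi(uM)\qquad(\|2u\|<\sqrt d).
\end{equation}

\subsection{Threat Model and Main Results}\label{sec:threat}

Fix $\sigma\in(0,1]$, a failure probability $\delta\in(0,1/2]$ and a length bound $\ell\ge2$.
\begin{itemize}
\item \textbf{Known architecture.} The attacker knows these numbers, the FFN type, $d,H,m$, and $\epsilon_1,\epsilon_2\in[\sigma,1]$.
\item \textbf{Smoothed weights.} Before absorption, all weights and biases are independent Gaussians with arbitrary unknown means in $[-1,1]$ and standard deviations in $[\sigma,1]$. The gains are fixed unknown numbers in $[\sigma,1/\sigma]$. After absorption the weights are still independent Gaussians.
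\item \textbf{Inexact last-token outputs.} A query is a sequence $X$ of at most $\ell$ tokens. The answer is an arbitrary vector within a known distance $\eta$ of $\cF(X)$.
\item \textbf{Visible neurons (ReLU only).} A hyperplane that misses the range of $\cN_2$ cannot be located, so some assumption is needed. Let $v$ be uniform on the sphere of radius $0.9\sqrt d$. The target is \emph{$\nu$-visible} if $\Pr_v[\,|vg_j^\top|>|b_j|\,]\ge\nu$ for every $j$. The attacker is given $\nu$.
\end{itemize}
For SwiGLU put $\nu=1$ and $\kappa=\lceil m/d\rceil$. For ReLU put $\kappa=1$. In both cases let
\[
n=\frac{d+m}{\sigma\delta\nu}.
\]

\begin{theorem}[Extraction]\label{thm:upper}
There are an absolute constant $C$ and an attack with the following properties. Let $B=n^{C\kappa^C}$ and $0<\eta\le1/B$. The attack runs in time polynomial in $d$, $m$, $1/\nu$ and $\log(1/\eta)$, and makes at most
\begin{equation}\label{eq:count}
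T_{\mathrm{FFN}}+5(d+1)+2d\Bigl\lceil\frac r{\ell-1}\Bigr\rceil
\end{equation}
queries, where
\[
T_{\mathrm{FFN}}=
\begin{cases}
(d+1)\bigl(4\lceil 2m/(d-1)\rceil+5\bigr)=O(m+d)&\text{for SwiGLU},\\
O\bigl(\nu^{-1}(m\log n+d)\log n\bigr)&\text{for ReLU}.
\end{cases}
\]
Outside an event of probability at most $\delta$ over the weights and the attacker's coins, and provided that a ReLU target is $\nu$-visible, the following hold. The estimate has error at most $B\eta$. The block it defines is within $B\eta$ of $\cF$ on all inputs of all lengths. Every queried token has norm at most $1$ for SwiGLU and at most $(4+\|M\|_2)\sqrt d$ for ReLU.
\end{theorem}

Thus, for ReLU and for SwiGLU with $m=O(d)$, outputs with $\log_2(1/\varepsilon)+O(\log n)$ correct bits give error $\varepsilon$.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C'$ such that, for either FFN, an attack with fewer than
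\[
\max\Bigl\{m,\ d,\ \frac{d^2}{H(\ell-1)}\Bigr\}
\]
queries attains error at most $n^{-C'}$ with probability at most $\delta$. This holds even with $\eta=0$, unbounded tokens and unlimited computation.
\end{theorem}

\subsection{Tools for Stable Recovery}

Call a quantity \emph{moderate} if its norm is at most $n^{c\kappa^c}$, and \emph{substantial} if its norm is at least $n^{-c\kappa^c}$, for an absolute constant $c$. Both properties survive taking an $O(\kappa)$-th power. The constants are fixed one after another during the proof, so the attacker knows all these bounds. Numbers are \emph{separated} if their pairwise differences are substantial. A matrix is \emph{well conditioned} if it has full rank and its singular values are moderate and substantial.

A statement holds \emph{with high probability} (w.h.p.) if, for every constant $c'$, its constants can be chosen so that it fails with probability at most $n^{-c'}$. For example, w.h.p.\ all weights are moderate. We use a bounded number of families of $n^{O(1)}$ such statements, so all of them hold outside an event of probability $\delta/2$. None of them involves the errors in the answers. The propositions below are asserted outside this event.

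A computation is \emph{stable} if, for input errors $\xi$ below a substantial threshold, its output error is at most a moderate multiple of $\xi$ and its running time is polynomial in the data size and $\log(1/\xi)$. Examples are products of moderate matrices, square roots and logarithms of substantial positive numbers, and deciding whether a quantity is zero or substantial.

Computing the pseudoinverse, and hence the projector onto the kernel, is also stable for a moderate matrix of known rank whose nonzero singular values are substantial. One truncates the SVD and applies Wedin's bound $\|X^\dagger-Y^\dagger\|_2\le2\|X^\dagger\|_2\|Y^\dagger\|_2\|X-Y\|_2$ for matrices of equal rank~\cite{Wed}. A composition of a bounded number of stable computations is stable.

The first lemma combines polynomial anti-concentration~\cite{CW} with the leave-one-out argument used in smoothed analysis~\cite{BCMV}.

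\begin{lemma}[Conditioning]\label{lem:cond}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Phi$ be a real polynomial of degree $O(\kappa)$ in some of the weights, with coefficients independent of those weights. If $\Phi$ is substantial at some moderate point, then w.h.p.\ it is substantial at the actual weights.
\item[(b)] Split the columns of a moderate matrix of size $n^{O(1)}$ into groups of one or two. Suppose that each group, projected onto the orthogonal complement of all other groups, has substantial Gram determinant. Then the matrix is well conditioned.
\item[(c)] At most $k$ independent Gaussian vectors in $\R^k$, $k\le d$, with moderate means and well-conditioned covariances form a well-conditioned matrix w.h.p.
\end{enumerate}
\end{lemma}

In particular, $V$, $O$ and $M=VO$ are well conditioned. The next lemma is a stable form of the classical matrix-pencil step~\cite{HK,LRA}.

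\begin{lemma}[Separating a pencil]\label{lem:pencil}
Let $L$ and $R$ be well conditioned, with full column rank and full row rank respectively, and with known inner dimension. Let $\Lambda$ be block diagonal with blocks $\Lambda_j=(\lambda_j)$ or $\Lambda_j=\left(\begin{smallmatrix}\lambda_j&0\\1&\lambda_j\end{smallmatrix}\right)$, where $0,\lambda_1,\lambda_2,\dots$ are moderate, real and separated. Let $L_j$ and $R_j$ be the corresponding columns of $L$ and rows of $R$. Then the unordered list of pairs $(\lambda_j,L_jR_j)$ can be computed stably from $LR$ and $L\Lambda R$.
\end{lemma}

The last lemma removes the truncation error of finite differences by defect correction~\cite{Ste}. It lets us argue as if derivatives could be queried.

\begin{lemma}[From derivatives to values]\label{lem:jet}
Let $f_\theta$ be a known family of maps from a subset of $\R^e$ to $\R^d$, where $e$ and the dimension of $\theta$ are polynomial in $d$ and $m$. Fix moderate points $w_1,\dots,w_s$ with $s\le3$, and an order $k=O(\kappa)$. Let $\cJ f$ list the Taylor coefficients of $t^0,\dots,t^k$ in $Df(w_i+te_1)$ for all $i$. Assume that:
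\begin{enumerate}
\item[(i)] $(\theta,w)\mapsto f_\theta(w)$ is holomorphic and moderate on a complex ball of substantial radius about each $(\theta^*,w_i)$, and $f_\theta$ and $\cJ f_\theta$ can be evaluated there in polynomial time;
\item[(ii)] $\theta^*$ can be computed stably from $\cJ f_{\theta^*}$, up to a permutation of the parameters that leaves $f_\theta$ unchanged.
\end{enumerate}
Then $\theta^*$ can be computed stably from the values of $f_{\theta^*}$ at $s(e+1)(k+1)$ fixed points, which can be taken within any substantial distance of the $w_i$. The $w_i$, and any side information used in (ii), may be inexact inputs too.
\end{lemma}

All our families are built from polynomials, from $\tanh$ and $\operatorname{SiLU}$ near the real axis, and from $(1+x)^{-1/2}$ near $x=0$. Hypothesis~(i) holds for them directly, so we only check~(ii).

\section{Recovering the Aggregate Map and the ReLU FFN}\label{sec:relu}

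W.h.p.\ every $b_j$ is substantial. On a ball of substantial radius about the origin we therefore have
\begin{equation}\label{eq:J}
\cG(w)=\cG(0)+wJ,\qquad J=\sum_{j:\,b_j>0}g_j^\top a_j .
\end{equation}

\subsection{The Aggregate Value Map in Closed Form}

Fix $i$ and put $x=e_iM$, $y=xJ/\sqrt{\epsilon_2}$ and $\mu=xx^\top/(d\epsilon_2)$. For $|t|$ below a substantial bound, \eqref{eq:pad} gives access to
\begin{equation}\label{eq:ray}
f_{x,y}(t):=\Psi(te_iM)-\Psi(0)=tx+t(1+\mu t^2)^{-1/2}y .
\end{equation}
This identity is from~\cite{ZCD}, where it is fitted by a locally convergent iteration. We solve it directly.

\begin{proposition}[Aggregate map]\label{prop:reluM}
The matrix $M$ can be computed stably from $10d+1$ queries.
\end{proposition}

\begin{proof}
The coefficients of $t,t^3,t^5$ in~\eqref{eq:ray} are $c_1=x+y$, $c_3=-\mu y/2$ and $c_5=3\mu^2y/8$. The number $\mu$ is substantial because $M$ is well conditioned. If no $b_j$ is positive, then $y=0$ and $x=c_1$. Otherwise $y$ is substantial w.h.p., by Lemma~\ref{lem:cond}(a) applied to the $g_j$ and $a_j$, and
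\[
\mu=\frac{4\|c_5\|}{3\|c_3\|},\qquad y=-\frac{2c_3}\mu,\qquad x=c_1-y .
\]
The size of $c_3$ distinguishes the two cases. Lemma~\ref{lem:jet} with $e=s=1$ and $k=4$ uses ten queries for each row of $M$. One more query gives $\Psi(0)$.
\end{proof}

\subsection{Recovering the Neurons in Batches}

\paragraph{Evaluating the FFN at a chosen point.}
Let $\widehat M$ be our estimate of $M$. For $\|w\|\le0.95\sqrt d$ put $z=\cN_2^{-1}(w)$, so that $\|z\|\le3.1\sqrt d$. Consider the rational functions
\[
u(\lambda)=z(\lambda I+\widehat M)^{-1},\qquad
\psi(\lambda)=\epsilon_1/\lambda^2+\|u(\lambda)\|^2/d .
\]
The function $\psi$ tends to $0$ at infinity, and to $+\infty$ at $0$ and at each positive pole. Hence $\psi(\lambda)=1$ for some $\lambda>0$. The token $x=\lambda u(\lambda)$ satisfies $\cN_1(x)=u(\lambda)$, and so $x+\cN_1(x)\widehat M=z$. In particular $\|x\|\le(4+\|M\|_2)\sqrt d$. After the data are rounded to rationals, univariate root finding computes $x$ to any precision in polynomial time.

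We have $\cF([x])=\Psi(x+\cN_1(x)M)$, and $\Psi$ has a moderate Lipschitz constant. Subtracting $z$ from the answer therefore evaluates $\cG(w)$ stably with one query.

\paragraph{Sharing Jacobians among neurons.}
Locating breakpoints on a line and reading weights from derivative jumps is the standard approach~\cite{MSDH,CJM}. Because the output is a vector, one Jacobian can serve $d$ breakpoints.

\begin{proposition}[ReLU recovery]\label{prop:relu}
Given $M$, the parameters of a $\nu$-visible FFN can be computed stably from $O(\nu^{-1}(m\log n+d)\log n)$ queries, except with additional probability $\delta/2$.
\end{proposition}

\begin{proof}
Draw $\lceil\nu^{-1}\ln(2m/\delta)\rceil$ independent uniform vectors $v$ of norm $0.9\sqrt d$. Except with probability $\delta/2$, every activation hyperplane crosses one of the chords $\{tv:|t|<1\}$.

\emph{One chord.} Put
\[
t_j=-\frac{b_j}{vg_j^\top},\qquad g_j'=\frac{g_j}{vg_j^\top},\qquad a_j'=|vg_j^\top|\,a_j .
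\]
If $t<t'$ are not among the breakpoints $t_j$, then
\begin{equation}\label{eq:jump}
D\cG(t'v)-D\cG(tv)=\sum_{t<t_j<t'}g_j'^\top a_j' .
\end{equation}
Across $t_j$, the slope of $t\mapsto\cG(tv)$ changes by $a_j'$ and its intercept changes by $-t_ja_j'$. By Lemma~\ref{lem:cond}, the following hold w.h.p.
\begin{enumerate}
\item The $vg_j^\top$ are substantial and the $t_j$ are separated. Fix a dyadic grid on $[-1,1]$ of depth $O(\log n)$ with spacing below this separation bound.
\item For every grid point $t$ and every $j$, the number $tvg_j^\top+b_j$ is substantial.
\item For every run of consecutive breakpoints, the sum of the $a_j'$ is substantial. If the run has at most $d$ members, its $a_j'$ form a well-conditioned matrix.
\end{enumerate}
For the third statement, note that there are at most $m^2$ runs and that they do not depend on the $a_j$.

By the second statement, $\cG$ is affine on a ball of substantial radius about each grid point. Two queries there give the slope and intercept, and $d+1$ queries give the Jacobian. By the third statement, an interval between grid points contains a breakpoint exactly when the slopes at its ends differ, and the difference is then substantial.

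Bisect every dyadic interval that contains a breakpoint, down to the grid spacing. There are at most $m$ such intervals per level, so this takes $O(m\log n)$ queries. It isolates all breakpoints on the chord and yields their $a_j'$ and $t_j$.

Now cut these breakpoints into runs of at most $d$, and measure the Jacobian at grid points bounding the runs. This takes at most $(\lceil m/d\rceil+1)(d+1)$ queries. For each run, \eqref{eq:jump} is a well-conditioned linear system for the $g_j'$. We obtain
\[
(\bar g_j,\bar b_j)=\pm(g_j',-t_j)/\|g_j'\|,\qquad \bar a_j=\|g_j'\|\,a_j' .
\]

\emph{Merging the chords.} The chords are processed independently, so their errors do not compound. The numbers $|\bar b_j|$ are separated, by Lemma~\ref{lem:cond}(a) applied to $b_i^2\|g_j\|^2-b_j^2\|g_i\|^2$. They identify the neurons that were found more than once.

\emph{Signs.} We now know $\tilde g_j=\sgn(b_j)\bar g_j$. As in~\cite{ZCD}, the signs come from a linear system. Measure $J$ with $d+1$ queries. By~\eqref{eq:J}, $J=\sum_jz_j\tilde g_j^\top\bar a_j$, where $z_j=1$ if $b_j>0$ and $z_j=0$ otherwise.

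Up to sign, the columns of this system are the matrices $g_j^\top a_j$. Since $m\le d^2$, some matrix $Y$ of norm one, independent of neuron $j$, is orthogonal to all the others. It has an entry of size at least $1/d$, so $g_jYa_j^\top$ is substantial w.h.p. By Lemma~\ref{lem:cond}(b) the system is well conditioned. Solving and rounding gives the signs, and then $b_0=\cG(0)-\sum_jz_j\bar b_j\bar a_j$.
\end{proof}

\section{Recovering the Aggregate Map and the SwiGLU FFN}\label{sec:swiglu}

Put $N=\lceil2m/(d-1)\rceil+1$, so that $2\le N=O(\kappa)$. We apply Lemma~\ref{lem:jet} to the function $f(u)=\Psi(uM)$ of~\eqref{eq:pad}, with parameters $M$ and $(g_j,P_j)$, base point $0$ and order $4N$. This takes $(d+1)(4N+1)=T_{\mathrm{FFN}}$ queries. It remains to compute the parameters stably from the coefficients of $t^0,\dots,t^{4N}$ in $Df(te_1)$.

\subsection{Removing the Aggregate Map and the Normalization}

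By the chain rule,
\[
Df(u)=M+M\,D\cN_2(uM)\,D\cG(\cN_2(uM)).
\]
Since $D\cG(0)=0$, the constant coefficient is $M$. Put $v=e_1M/\|e_1M\|$. This unit vector is independent of the FFN weights. For $t(s)=\sqrt{\epsilon_2}\,s/(\|e_1M\|\sqrt{1-s^2/d})$ we have $\cN_2(t(s)e_1M)=sv$, and therefore
\[
D\cG(sv)=D(\cN_2^{-1})(sv)\,\bigl(M^{-1}Df(t(s)e_1)-I\bigr).
\]
Power-series arithmetic truncated at degree $4N=O(\kappa)$ now gives the coefficients of $s^0,\dots,s^{4N}$ in $D\cG(sv)$ stably.

\subsection{Recovering the Neurons from a Block Hankel Matrix}

\paragraph{The linear system behind the Jacobian.}
We use the parity splitting of SiLU from~\cite{SF}:
\[
\operatorname{SiLU}(s)=\frac s2+\frac s2\tanh\frac s2=\frac s2+\sum_{k\ge1}c_ks^{2k},
\qquad |c_k|=\frac{2(1-4^{-k})\zeta(2k)}{\pi^{2k}}\ge\pi^{-2k}.
\]
Put $\alpha_j=vg_j^\top$, $\beta_j=vp_j^\top$, $\lambda_j=\alpha_j^2$ and $y_j=2\alpha_j\beta_jg_j$. Then
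\[
D\cG(sv)=\sum_j\bigl(s\beta_j\operatorname{SiLU}'(s\alpha_j)\,g_j+\operatorname{SiLU}(s\alpha_j)\,p_j\bigr)^\top a_j .
\]
For $k\ge1$ the coefficient of $s^{2k}$ is $c_kJ_k$, where
\begin{equation}\label{eq:markov}
J_k=\sum_j\bigl(\lambda_j^kp_j+k\lambda_j^{k-1}y_j\bigr)^\top a_j
=\sum_j\begin{pmatrix}p_j^\top&y_j^\top\end{pmatrix}\Lambda_j^k\begin{pmatrix}a_j\\0\end{pmatrix},
\qquad
\Lambda_j=\begin{pmatrix}\lambda_j&0\\1&\lambda_j\end{pmatrix}.
\end{equation}
So we know $J_1,\dots,J_{2N}$. Let $\chi(\lambda)=(1,\lambda,\dots,\lambda^{N-1})$, and define $2\times Nd$ matrices
\[
L_j^\top=\begin{pmatrix}\chi(\lambda_j)\otimes p_j+\chi'(\lambda_j)\otimes y_j\\ \chi(\lambda_j)\otimes y_j\end{pmatrix},
\qquad
R_j=\begin{pmatrix}\chi(\lambda_j)\otimes a_j\\ \chi'(\lambda_j)\otimes a_j\end{pmatrix}.
\]
The $k$-th block of $L_j$ is $(p_j^\top\ y_j^\top)\Lambda_j^k$, and that of $R_j$ is $\Lambda_j^k\binom{a_j}{0}$. Let $L=[L_1,\dots,L_m]$, let $R$ stack the $R_j$, and let $\Lambda$ have diagonal blocks $\Lambda_j$. By~\eqref{eq:markov},
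\begin{equation}\label{eq:hankel}
(J_{k+k'+1})_{0\le k,k'<N}=L\Lambda R,\qquad
(J_{k+k'+2})_{0\le k,k'<N}=L\Lambda^2R .
\end{equation}

\paragraph{Conditioning.}
A scalar Vandermonde matrix on $m$ real nodes has a condition number exponential in $m$. Here the vector factors let us stop at degree $O(\kappa)$, which avoids this loss.

\begin{proposition}[Hankel factors]\label{prop:hankel}
W.h.p.\ $L$ and $R$ are well conditioned and have rank $2m$.
\end{proposition}

\begin{proof}
Both matrices are moderate. Fix $j$, and condition on $v$ and on the other neurons. Let $P$ be the orthogonal projector of $\R^N\otimes\R^d$ onto the complement of the other $2m-2$ rows of $R$, or of $L^\top$. After projection by $P$, the Gram determinant of the two rows of neuron $j$ is a polynomial $\Phi$ of degree $O(N)$ in $(g_j,p_j,a_j)$. By Lemma~\ref{lem:cond}(a,b), it suffices to find one moderate point where $\Phi$ is substantial.

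\emph{Choosing a direction.} Let $o_1,\dots,o_{d-1}$ be an orthonormal basis of $v^\perp$. The quadratic forms $x\mapsto\|(x\otimes o_i)P\|^2$ on $\R^N$ have eigenvalues in $[0,1]$. Their traces sum to at least $N(d-1)-(2m-2)\ge d+1$. So for some $o=o_i$ the trace is at least $1+2/(d-1)$, and the second largest eigenvalue is at least $1/(dN)$.

Let $x_1,x_2$ be orthonormal eigenvectors for the two largest eigenvalues, and put $\phi_k(\lambda)=\chi(\lambda)x_k^\top$. Let $\Gamma(\lambda)$ be the Gram determinant of $(\chi(\lambda)\otimes o)P$ and $(\chi'(\lambda)\otimes o)P$. The determinant is monotone on positive semidefinite matrices, so
\begin{equation}\label{eq:wronsk}
\Gamma(\lambda)\ge(dN)^{-2}\,(\phi_1\phi_2'-\phi_1'\phi_2)(\lambda)^2 .
\end{equation}

\emph{Choosing a node.} Consider a polynomial of degree below $N$ whose coefficient vector has norm at least one. By Lagrange interpolation at equally spaced nodes, it is substantial somewhere on every subinterval of $[1/2,1]$ of substantial length. In particular $\phi_1$ is substantial at some point. Since $\phi_1'$ is moderate, $\phi_1$ is substantial throughout a subinterval $I$ of substantial length.

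Let $c$ be a value of $\phi_2/\phi_1$ on $I$. As $\|x_2-cx_1\|\ge1$, the polynomial $\phi_2-c\phi_1$ is substantial at some point of $I$. So $\phi_2/\phi_1$ varies by a substantial amount on $I$. By the mean value theorem, its derivative $(\phi_1\phi_2'-\phi_1'\phi_2)/\phi_1^2$ is substantial at some $\lambda_*\in I$. By~\eqref{eq:wronsk}, so is $\Gamma(\lambda_*)$.

\emph{Choosing the weights.} Put $\alpha=\sqrt{\lambda_*}$. For $R$, the choice $g_j=\alpha v$, $a_j=o$ gives $\Phi=\Gamma(\lambda_*)$. For $L$, take $p_j=v$ and $g_j=\alpha v+to$. Then $\lambda_j=\lambda_*$ and $y_j=2\alpha^2v+2\alpha to$. Hence $\Phi$ is a quartic in $t$ with leading coefficient $16\alpha^4\Gamma(\lambda_*)$. Its fourth difference is $24$ times this coefficient, so $\Phi$ is substantial at one of $t=0,1,2,3,4$.
\end{proof}

\begin{proposition}[SwiGLU recovery]\label{prop:swiglu}
The matrix $M$ and the pairs $(g_j,P_j)$ can be computed stably from $(d+1)(4N+1)$ fixed two-token queries.
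\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cond}(a), the numbers $0,\lambda_1,\dots,\lambda_m$ are separated, and $\beta_j$ and $a_j$ are substantial. Thus $\Lambda R$ is well conditioned. Apply Lemma~\ref{lem:pencil} to~\eqref{eq:hankel}, with $\Lambda R$ in place of $R$. It returns $\lambda_j$ and $L_j\Lambda_jR_j$. The blocks $(0,0)$ and $(0,1)$ of this matrix are
\[
X_1=(\lambda_jp_j+y_j)^\top a_j,\qquad X_2=(\lambda_j^2p_j+2\lambda_jy_j)^\top a_j .
\]
Compute
\[
Y=X_2/\lambda_j-X_1=2\alpha_j\beta_j\,g_j^\top a_j,\qquad P_j=(X_1-Y)/\lambda_j .
\]
The vector $x=vY=2\alpha_j^2\beta_ja_j$ is substantial, and $xY^\top/\|x\|^2=g_j/\alpha_j$. Multiplying by $\sqrt{\lambda_j}$ gives $g_j$ up to sign.

As in~\cite{SF}, the signs are determined by the quadratic part of $\cG$. Twice the coefficient of $s$ in $D\cG(sv)$ is $\sum_jW_j$, where
\[
W_j=(\beta_jg_j+\alpha_jp_j)^\top a_j=g_j^\top(vP_j)+(vg_j^\top)P_j .
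\]
We know each $W_j$ up to the sign of $g_j$, so the signs solve a linear system with columns $\pm W_j$.

Since $m\le d^2$, some matrix of norm one, independent of neuron $j$, is orthogonal to all $W_i$ with $i\ne j$. At $g_j=v$ we have $W_j=(I+v^\top v)p_j^\top a_j$, which takes every value $e_k^\top e_{k'}$ with $\|p_j\|,\|a_j\|\le1$. So the inner product of that matrix with $W_j$ has size at least $1/d$ at a moderate point. By Lemma~\ref{lem:cond}(a,b) the system is well conditioned, and rounding its solution gives the signs.

This verifies hypothesis~(ii) of Lemma~\ref{lem:jet}, which completes the proof.
\end{proof}

\section{Recovering Multi-Head Attention}\label{sec:att}

From now on $M$ and $\cG$ are inputs, known up to a moderate multiple of $\eta$.

\subsection{Obtaining Attention Outputs with One Query}

We keep the first residual close to the origin. There $\Psi$ can be inverted without the paired queries and path continuation of~\cite{ZCD}.

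\begin{proposition}[Local inversion]\label{prop:invert}
There is a substantial $\rho_0$ such that one query evaluates $\cA(U)$ stably whenever $U$ has at most $\ell$ rows, all of norm at most $\rho_0$.
\end{proposition}

\begin{proof}
We first show that $W=D\Psi(0)$ is well conditioned. For SwiGLU, $W=I$. For ReLU, $W=I+G^\top A$, where $G$ and $A$ have rows $g_j/\sqrt{\epsilon_2}$ and $a_j$ for the indices with $b_j>0$. Let $B_0$ be a fixed moderate bound that $\|A\|$ obeys w.h.p.

Condition on everything but the $i$-th column of $A$. Let $x$ be a unit vector orthogonal to all columns of $W$ except the $i$-th. Then $xW=\zeta e_i$ with $\zeta=x[i]+xG^\top A[\cdot,i]$. If $\|xG^\top\|\le1/(2B_0)$, then $|\zeta|=\|xW\|\ge1/2$ whenever $\|A\|\le B_0$. Otherwise $\zeta$ is Gaussian with substantial variance. In both cases $\zeta$ is substantial w.h.p., and Lemma~\ref{lem:cond}(b) applies.

On a ball of substantial radius about $0$, the map $\Psi$ is smooth with moderate second derivatives. Hence, for every $y$, the map $z\mapsto z-(\Psi(z)-y)W^{-1}$ is $1/2$-Lipschitz on a ball of substantial radius $\rho$. Choose $\rho_0$ so small that the residual $z^*=x_k+\cA(U)$ in~\eqref{eq:block} has norm at most $\rho/4$. For $y=\cF(X)$, the point $z^*$ is a fixed point.

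Iterate from $0$, using the answer and the recovered FFN. Each step halves the distance to $z^*$ and adds a moderate multiple of the input error. The iterates therefore stay in the ball and reach $z^*$, up to such a multiple, in logarithmically many steps. Finally subtract $x_k$.
\end{proof}

\subsection{Recovering the Value Matrices from Five Jacobians}

Let $E_h$ project onto the $h$-th group of $r$ coordinates. The matrices
\[
\Pi_h=C_hM^{-1}=VE_hV^{-1}
\]
are moderate projectors with $\sum_h\Pi_h=I$ and $\Pi_i\Pi_h=0$ for $i\ne h$. It suffices to find them, and we may assume $H\ge2$.

On $U=[q+2w,q]$, head $h$ gives the first token the weight $(1+\tanh(qS_hw^\top))/2$. This yields the two-token identity of~\cite{ZCD}, which we write as
\begin{equation}\label{eq:two}
\cZ(q,w):=\cA([q+2w,q])M^{-1}-q-w=\sum_h\tanh(qS_hw^\top)\,w\Pi_h .
\end{equation}
Put
\[
q_0=\omega e_1,\qquad v_h=q_0\Pi_h,\qquad s_h=q_0S_h^\top,\qquad k_h=q_0S_h,\qquad t_h=q_0S_hq_0^\top .
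\]
Here $\omega>0$ is substantial, and so small that all normalized tokens used in this section have norm at most $\rho_0$ and all score differences lie in $[-1,1]$.

\paragraph{One vector from each head.}
The first step is a quantitative version of the joint diagonalization in~\cite{ZCD}.

\begin{proposition}[Head vectors]\label{prop:vectors}
The pairs $(s_h,v_h)$ can be computed stably from $2(d+1)$ queries.
\end{proposition}

\begin{proof}
Let $f(q)=\cZ(q,q_0)=\sum_h\tanh(qs_h^\top)v_h$. Let $L$ have columns $s_h^\top$ and let $R$ have rows $v_h$. Then
\[
Df(0)=LR,\qquad Df(q_0)=L\operatorname{diag}(\sech^2t_h)R .
\]
Given the key matrices, the $s_h=(q_0K_h)Q_h^\top$ are independent Gaussian vectors, and w.h.p.\ each $q_0K_h$ is substantial. So $L$ is well conditioned by Lemma~\ref{lem:cond}(c). The rows of $RV$ have disjoint supports and substantial norms $\|q_0V_h\|$, so $R$ is well conditioned too.

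The $t_h^2$ are separated by Lemma~\ref{lem:cond}(a). On $[0,1]$, the function $\sech^2\sqrt x$ and its derivative are bounded away from zero. So $0$ and the $\sech^2t_h$ are separated, and Lemma~\ref{lem:pencil} returns the matrices $X_h=s_h^\top v_h$. The rows of $R$ sum to $q_0$, whence
\[
v_h=q_0\,Df(0)^\dagger X_h,\qquad s_h=v_hX_h^\top/\|v_h\|^2 .
\]
Apply Lemma~\ref{lem:jet} with base points $0,q_0$ and order $0$.
\end{proof}

\paragraph{All heads at once.}
Now let $f(w)=\cZ(q_0,w)=\sum_h\tanh(wk_h^\top)\,w\Pi_h$. Its Jacobian is
\begin{equation}\label{eq:Df}
Df(w)=\sum_h\tanh(wk_h^\top)\,\Pi_h+\sum_h\sech^2(wk_h^\top)\,k_h^\top w\Pi_h .
\end{equation}
The eigenspaces of the first sum are the ones we want, but the second sum disturbs them. At $w=v_i$ the second sum has a single term, and the eigenspaces of all other heads survive.

\begin{proposition}[Value matrices]\label{prop:values}
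The matrices $\Pi_h$ and $C_h=\Pi_hM$ can be computed stably from $3(d+1)$ further queries.
\end{proposition}

\begin{proof}
Fix any head $i$. Put $x_h=v_ik_h^\top$, $\tau_h=\tanh x_h$, $c=\sech^2x_i$ and $\Lambda=\sum_h\tau_h\Pi_h$. By~\eqref{eq:Df},
\[
W:=Df(v_i)=\Lambda+c\,k_i^\top v_i .
\]
Let $h\ne i$. The vector $v_i$ depends only on $V$, and w.h.p.\ $v_iK_h$ is substantial. Given everything but $Q_h$, the number $x_h=q_0Q_h(v_iK_h)^\top$ is then Gaussian with substantial variance. The numbers $\tau_{h'}$ for $h'\ne h$ and $\tau_i+cx_i$ do not depend on $Q_h$. Since $\tanh'\ge0.4$ on $[-1,1]$, w.h.p.\ $\tau_h$ is at substantial distance from all of them.

We have $v_hW=\tau_hv_h+c(v_hk_i^\top)v_i$. So $\tau_h$ can be read off as a coordinate in the well-conditioned system $v_1,\dots,v_H$. Next, $v_i\Lambda=\tau_iv_i$ gives
\[
W-\tau_hI=\Bigl(I+\frac{c\,k_i^\top v_i}{\tau_i-\tau_h}\Bigr)(\Lambda-\tau_hI).
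\]
The first factor is moderate and has the moderate inverse $I-c\,k_i^\top v_i/(\tau_i+cx_i-\tau_h)$. The second factor equals $V\bigl(\sum_{h'}(\tau_{h'}-\tau_h)E_{h'}\bigr)V^{-1}$. Hence $W-\tau_hI$ has rank $d-r$, its nonzero singular values are substantial, and its right kernel is the column space of $V_h$. We can stably compute the orthogonal projector $Y_h$ onto this space.

The choices $i=1$ and $i=2$ together give every $Y_h$. Let $\bar V$ be obtained from $V$ by orthonormalizing each block $V_h$. It is well conditioned, and $Y_h=\bar VE_h\bar V^\top$. Therefore
\[
\Pi_h=\bar VE_h\bar V^{-1}=Y_h\Bigl(\sum_{h'}Y_{h'}\Bigr)^{-1}.
\]
Finally, $t_h=q_0s_h^\top$ is known, and $Df(q_0)\Pi_h=\tanh(t_h)\Pi_h+\sech^2(t_h)\,k_h^\top v_h$ gives $k_h$. So all parameters $(k_h,\Pi_h)$ of $f$ are stably determined by its Jacobians at $v_1$, $v_2$ and $q_0$. Apply Lemma~\ref{lem:jet} with order $0$.
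\end{proof}

\subsection{Recovering the Score Matrices with Longer Queries}

The two-token queries of~\cite{ZCD} reveal one score per head. But the output of a head has $r$ dimensions, so it can carry $r$ scores.

\begin{proposition}[Score matrices]\label{prop:scores}
The matrices $S_h$ can be computed stably, in the same order as the $C_h$, from $2d\lceil r/(\ell-1)\rceil$ further queries.
\end{proposition}

\begin{proof}
Let $I$ be a set of at most $\min(r,\ell-1)$ consecutive coordinates, and let $q=\omega e_a$. Let $U$ consist of the tokens $q+\omega e_i$ for $i\in I$, followed by $q$. Let $\alpha_h\in\R^I$ hold the weights that head $h$ gives to the former tokens. Then
\[
\bigl(\cA(U)M^{-1}-q\bigr)\Pi_h=\omega\,\alpha_h\,\Pi_h[I,\cdot].
\]
The matrix $\Pi_h[I,\cdot]$ is the product of the Gaussian matrix $V_h[I,\cdot]$ with $r$ rows of $V^{-1}$. By Lemma~\ref{lem:cond}(c), it is well conditioned with full row rank. So we obtain $\alpha_h$ stably. All attention weights are at least $e^{-2}/(r+1)$, and
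\[
S_h[a,i]=\omega^{-2}\log\frac{\alpha_h[i]}{1-\sum_{i'\in I}\alpha_h[i']}\qquad(i\in I).
\]
Thus $\lceil r/(\ell-1)\rceil$ queries reveal any $r$ consecutive entries of one row, for all heads together.

Let $I_0=\{1,\dots,r\}$. We read $S_h[\cdot,I_0]$, which consists of $d$ such segments, and $S_h[I_0,\cdot]$, which consists of $rH=d$ segments. The matrix $S_h[I_0,I_0]=Q_h[I_0,\cdot]K_h[I_0,\cdot]^\top$ is well conditioned by Lemma~\ref{lem:cond}(c). As in~\cite{ZCD}, we finish with the CUR formula
\[
S_h=S_h[\cdot,I_0]\;S_h[I_0,I_0]^{-1}\,S_h[I_0,\cdot],
\]
which follows on substituting $S_h=Q_hK_h^\top$.
\end{proof}

\subsection{End-to-End Query Complexity}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Recover $M$ and $\cG$ by Propositions~\ref{prop:reluM} and~\ref{prop:relu}, or by Proposition~\ref{prop:swiglu}. Then apply Propositions~\ref{prop:invert}--\ref{prop:scores}. The query counts add up to~\eqref{eq:count}, and the failure probabilities to at most $\delta$. If a run exceeds its budget of time or queries, we stop it.

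The attack is a bounded composition of stable computations whose inputs have error $\eta$. Its error is therefore a moderate multiple of $\eta$, once $\eta$ is below a substantial threshold. All tokens other than those of Proposition~\ref{prop:relu} can be taken to have norm at most one.

For the functional bound, suppose that the parameter error is $\xi\le1$. Normalized tokens have norm below $\sqrt d$, so each score changes by at most $d\xi$ and each softmax vector by at most $2d\xi$ in $\ell_1$ norm. Hence $\cA$ changes by a moderate multiple of $\xi$ on every input. So does $\cG$ on the range of $\cN_2$, and $\Psi$ has a moderate Lipschitz constant. A large enough $C$ covers all these factors.
\end{proof}

\paragraph{Comparison with the earlier counts.}
For the largest SwiGLU block of~\cite{ZCD}, with $(d,H,m)=(256,8,1024)$, formula~\eqref{eq:count} gives $12{,}334$ queries for $\ell=33$ and $28{,}206$ for $\ell=2$. Their attack uses $268{,}088$. Our counts presuppose the precision required by Theorem~\ref{thm:upper}.

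For ReLU, if all $|\bar b_j|$ are bounded by a constant and $d$ is large, then $\nu$ can be taken constant. The biases in~\cite{ZCD} are Gaussian with standard deviation $0.2$. For their distribution with $m=4d$, with probability $1-o(1)$ all neurons have $|b_j|\le(0.2+o(1))\sqrt{2\ln m}$ and $\|g_j\|^2=49/48+o(1)$. For a uniform unit vector $x$ and $t=\Theta(\sqrt{\log d})$, we have $\Pr[\sqrt d\,|x[1]|>t]=e^{-(1/2+o(1))t^2}$. As $0.04/(0.81\cdot49/48)<0.049$, these targets are $m^{-0.049}$-visible for large $d$. For $\ell>r$ and constant $\delta$, the attack then uses $O(d^{1.05})$ queries, whereas the schedule of~\cite{ZCD} uses $\Omega(d^{3/2})$.

\section{A Matching Lower Bound}\label{sec:lower}

We reveal all but one weight matrix and observe that each answer depends on it through a few linear measurements. Gaussian conditioning of this kind is standard in lower bounds for matrix--vector queries; see, for example,~\cite{SAR}.

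\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In this proof, ``moderate'' and ``substantial'' are taken with $\kappa=1$. We may fix the attacker's coins.

Let $\theta$ be a vector of weights, all with standard deviation at least $s$. Here $s$ can be taken substantial. Suppose that we observe fewer than $\dim\theta$ linear functionals of $\theta$, each chosen as a function of the earlier values. By induction on the observations, the conditional law of $\theta$ is its Gaussian law conditioned on an affine subspace of positive dimension. Conditioned further on any line in this subspace, it has standard deviation at least $s$. So any estimate $\hat\theta$ computed from the observations satisfies
\begin{equation}\label{eq:ball}
\Pr\bigl[\|\hat\theta-\theta\|\le t\bigr]\le t/s .
\end{equation}

\emph{The bound $m$.} Reveal everything but the matrix $A\in\R^{m\times d}$ with rows $a_j$. Each answer is a known vector plus $xA$ for a known $x\in\R^m$. Fewer than $m$ queries therefore reveal fewer than $md$ linear functionals of $A$.

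W.h.p.\ the revealed $g_j$ (for SwiGLU) or $\bar b_j$ (for ReLU) are at substantial distances from each other, and the $p_j$ or $g_j$ are substantial. For large $C'$, an estimate with error $n^{-C'}$ then determines the matching of neurons. It also determines $A$ within $n^{O(1)-C'}$, through $P_j=p_j^\top a_j$ or $\bar a_j=\|g_j\|a_j$. By~\eqref{eq:ball}, the success probability is at most $\delta$ when $C'$ is large.

\emph{The other two bounds.} Reveal everything but $Q_1\in\R^{d\times r}$. A query of length $k\le\ell$ depends on $Q_1$ only through the $k-1$ score differences $u_kQ_1K_1^\top(u_i-u_k)^\top$. These are linear functions of $u_kQ_1\in\R^r$, so they span at most $\min(r,\ell-1)$ linear functionals of $Q_1$. With fewer than
\[
\frac{dr}{\min(r,\ell-1)}=\max\Bigl\{d,\ \frac{d^2}{H(\ell-1)}\Bigr\}
\]
queries, \eqref{eq:ball} applies to $\theta=Q_1$.

W.h.p.\ $K_1$ is well conditioned. If the estimate has error at most $n^{-C'}$, then one of its $H$ score matrices, multiplied on the right by $(K_1^\top)^\dagger$, is within $n^{O(1)-C'}$ of $Q_1$. A union bound over these $H$ candidates completes the proof.
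\end{proof}

\section{Conclusion}\label{sec:concl}

Extracting a smoothed SwiGLU Transformer block from last-token outputs takes $\Theta(m+d+d^2/(H\ell))$ queries. Once sequences may be longer than the head width, this is $\Theta(1/d)$ queries per parameter. The optimum is attained in polynomial time, with an error linear in the error of the oracle.

\paragraph{Future work.}
For ReLU, our upper and lower bounds differ by a factor of up to $O(\nu^{-1}\log^2n)$. We do not know whether $O(m+d)$ queries suffice in 16-bit arithmetic at practical sizes. It is also open whether a stack of blocks can be extracted with $O(m+d)$ queries per block.

\paragraph{Disclosure of generative AI use.}
This paper, including its proofs, was written by an AI model.

\appendix
\section{Proofs of Lemmas~\ref{lem:cond}--\ref{lem:jet}}\label{app:tools}

\begin{proof}[Proof of Lemma~\ref{lem:cond}]
(a) Standardize the Gaussian variables; the given point remains moderate. Let $k=O(\kappa)$ be a positive bound on the degree, and expand $\Phi$ in orthonormal Hermite polynomials. There are $n^{O(k)}$ terms, and each basis polynomial is moderate at the given point. By Cauchy--Schwarz, $(\mathbb E\Phi^2)^{1/2}$ is substantial. The Carbery--Wright inequality~\cite{CW} states that, for an absolute constant $c_0$,
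\[
\Pr\bigl[|\Phi|\le t\,(\mathbb E\Phi^2)^{1/2}\bigr]\le c_0k\,t^{1/k}.
\]
Take $t=(n^{-c'}/(c_0k))^k$, which is substantial.

(b) For two projected columns $x,y$, the distance of $x$ from the line through $y$ is the square root of their Gram determinant divided by $\|y\|$. So every column of the matrix $X$ is at distance at least some substantial $\gamma$ from the span of all other columns. Then $\|Xz^\top\|\ge\gamma\max_i|z[i]|$ for every $z$.

(c) For each vector, choose a unit vector orthogonal to all the others and depending only on them. The inner product of the two is Gaussian with substantial variance, so it is substantial w.h.p. Now apply~(b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
We can stably compute $W=(L\Lambda R)(LR)^\dagger=L\Lambda L^\dagger$. Its resolvent is
\[
(zI-W)^{-1}=L(zI-\Lambda)^{-1}L^\dagger+z^{-1}(I-LL^\dagger).
\]
Let $\gamma$ be a substantial bound on the separation. The resolvent is moderate outside the discs of radius $\gamma/10$ about $0$ and the $\lambda_j$. Let $\widehat W$ be within $\xi$ of $W$, with $\xi$ below a suitable substantial threshold. By the Neumann series, the resolvent of $\widehat W$ exists outside the discs and differs from that of $W$ by a moderate multiple of $\xi$. The same holds along the segment from $W$ to $\widehat W$, so the disc about each $\lambda_j$ contains an eigenvalue of $\widehat W$.

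Approximate the roots of the characteristic polynomial of $\widehat W$, cluster them, and discard any cluster at $0$. This gives one center within $\gamma/5$ of each $\lambda_j$. Integrate the resolvent, divided by $2\pi\mathrm i$, over the circle of radius $\gamma/2$ about this center. The integrand is holomorphic and moderate between the radii $0.35\gamma$ and $0.65\gamma$, so the trapezoidal rule converges geometrically.

We thus compute stably the spectral projector $Z_j=LE_jL^\dagger$ of $W$, where $E_j$ selects the $j$-th block. Finally $L_jR_j=Z_j(LR)$ and $\lambda_j=\tr(Z_jW)/\tr Z_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:jet}]
Fix a step $\tau\in(0,1)$. For each base point $w_i$ and each $j\le e$, interpolate
\[
\phi(t)=\frac{f(w_i+te_1+\tau e_j)-f(w_i+te_1)}\tau=\int_0^1\partial_jf(w_i+te_1+x\tau e_j)\,dx
\]
at $t=0,\tau,\dots,k\tau$ by a polynomial of degree at most $k$. Let $\cJ_\tau f$ list the resulting coefficients. It is linear in $f$ and uses at most $s(e+1)(k+1)$ values. Interpolation at these nodes amplifies errors by at most $(k+1)^{O(k)}\tau^{-k}$.

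Suppose that the derivatives of $f$ of order at most $k+2$ are moderate on the convex hull of the nodes at each base point. The first $k+1$ Taylor coefficients of $\phi$ differ from those of $\partial_jf(w_i+te_1)$ by a moderate multiple of $\tau$. The Taylor remainder of $\phi$ at the nodes is a moderate multiple of $\tau^{k+1}$. Hence $\|\cJ_\tau f-\cJ f\|$ is at most $\tau$ times a moderate factor that does not depend on $\tau$.

By~(i) and Cauchy's estimates, this applies to $f_\theta$ and to its first partial derivatives in $\theta$, provided that $\tau$ and $\|\theta-\theta^*\|$ are below substantial bounds. So the defect
\[
E(\theta)=\cJ_\tau f_\theta-\cJ f_\theta
\]
has norm and Lipschitz constant at most $B_1\tau$ on a ball of substantial radius about $\theta^*$. Here $B_1$ is moderate and independent of $\tau$. We can evaluate $E$ without queries.

Let $\mathcal D$ be the computation in~(ii), and let $B_0$ be its amplification factor. Fix a substantial $\tau$ so small that $B_0B_1\tau\le1/2$, that $2B_1\tau$ is below the threshold of $\mathcal D$, and that $2B_0B_1\tau$ is below the radius of the ball. From values with error $\xi$, we compute an estimate $y$ of $\cJ_\tau f_{\theta^*}$. Define
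\[
\theta_0=\mathcal D(y),\qquad \theta_{t+1}=\mathcal D\bigl(y-E(\theta_t)\bigr).
\]
Let $\varepsilon_t$ be the distance from $\theta_t$ to $\theta^*$ after the best allowed permutation; such permutations do not change $E$. Since $\cJ f_{\theta^*}=\cJ_\tau f_{\theta^*}-E(\theta^*)$, we get
\[
\varepsilon_0\le B_0(B_1\tau+B_2\xi),\qquad
\varepsilon_{t+1}\le B_0(B_1\tau\varepsilon_t+B_2\xi)\le\tfrac12\varepsilon_t+B_0B_2\xi .
\]
The moderate factor $B_2$ accounts for the errors in the values, the base points and the side information, and for rounding. If $B_2\xi\le B_1\tau$, induction shows that $\varepsilon_t\le2B_0B_1\tau\le1$. So all iterates stay in the ball, and all inputs to $\mathcal D$ stay below its threshold. After $O(\log(1/\xi))$ steps, $\varepsilon_t\le3B_0B_2\xi$.
\end{proof}

\end{document}
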